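# Generic Failure of the Eigenfunction Assumption in Kernel Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many error bounds for kernel methods, including the first ones for distributed regularized least squares, assume that the eigenfunctions of the integral operator are uniformly bounded or have uniformly bounded moments. We prove that no kernel of infinite rank can guarantee uniform boundedness: for every such Mercer kernel and every reference measure, it fails for a Baire-generic continuous positive design density. When population ridge regression is stable in $L^p$, we give a necessary and sufficient condition for the moment assumption to survive small changes of the design. For every Sobolev kernel, all moment assumptions fail generically, with the largest possible growth exponent. For the Gaussian kernel, the fourth moment assumption fails for every bounded density whose positivity set is convex. The exponent four is sharp, and the arcsine design has uniformly bounded eigenfunctions. The main tools are a perturbation that collapses a spectral window to a single eigenfunction and an increment argument for Christoffel functions.

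## 1. Introduction and the Eigenfunction Assumption

Let $K$ be a Mercer kernel on an input space $\mathcal X$, with reproducing kernel Hilbert space $(\mathcal H_K,\|\cdot\|_K)$. Let $\rho_X$ be the distribution of the inputs, which we call the *design*. The integral operator $f\mapsto\int K(\cdot,x)f(x)\,d\rho_X(x)$ has positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. An *eigenbasis* is a corresponding sequence of eigenfunctions $\{\phi_n\}$ that is orthonormal in $L^2_{\rho_X}$. For $2<p\le\infty$, the eigenfunction assumption reads

$$\sup_n\|\phi_n\|_{L^p_{\rho_X}}<\infty\quad\text{for some eigenbasis.}\tag{$E_p$}$$

Condition $(E_\infty)$ is used in the analysis of regularization (Mendelson and Neeman, 2010) and of kernel bandits (Vakili et al., 2021). It is also the starting point of the theory of distributed learning, where a sample of size $N$ is split among several machines and the local regularized least squares estimators are averaged. Under $(E_p)$ with $p\ge4$, Zhang et al. (2015) bounded the error of this average. Under $(E_\infty)$ their bound is minimax optimal with up to order $N^{(2\alpha-1)/(2\alpha+1)}/\log N$ machines if $\lambda_n=O(n^{-2\alpha})$, and with nearly $N$ machines if the eigenvalues decay exponentially.

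Lin et al. (2017) analyzed the same algorithm without $(E_p)$, allowing fewer machines. They raised the problems of verifying $(E_p)$ for common kernels, the Gaussian kernel in particular, and of finding practical cases in which it holds.

A learner chooses the kernel but knows the design at best approximately. So the basic question is whether *any* kernel guarantees the assumption for all designs near a given one. We answer this completely for $(E_\infty)$: only kernels of finite rank do. We then treat the moment conditions for Sobolev kernels and for the Gaussian kernel.

## 2. Main Results

Except in Sections 2.3 and 7, $\mathcal X$ is a compact metric space, $\mu$ is a Borel probability measure with support $\mathcal X$, and $K$ is a continuous positive semidefinite kernel with $\dim\mathcal H_K=\infty$. We write $\|\cdot\|_p$ for the norm of $L^p(\mu)$.

A *weight* is a measurable function $w$ with $0<\inf w\le\sup w<\infty$. It defines the design $w\mu$, with eigenvalues $\lambda_n(w)$. We do not normalize $w$, because replacing $w$ by $cw$ only multiplies the eigenvalues by $c$ and the eigenfunctions by $c^{-1/2}$.

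Let $C_+(\mathcal X)$ be the open cone of positive functions in $C(\mathcal X)$. A property is *generic* if it holds outside a countable union of nowhere dense sets. By Baire's theorem it then holds on a dense set.

### 2.1 Uniform Boundedness for General Kernels

Our first main result needs no further assumption on $K$, $\mathcal X$ or $\mu$. Part (a) is proved in Section 6 and Part (b) in Section 5.

**Theorem 1.**

(a) *For generic $w\in C_+(\mathcal X)$, every eigenbasis for the design $w\mu$ satisfies $\sup_n\|\phi_n\|_\infty=\infty$.*

(b) *Suppose that $\lambda_n(1)\asymp n^{-2\alpha}$ with $\alpha>1/2$, and let $\omega_n>0$ tend to zero. For generic $w\in C_+(\mathcal X)$, every eigenbasis satisfies*
$$\limsup_{n\to\infty}\frac{\|\phi_n\|_\infty}{\omega_n\sqrt n}=\infty .$$

Applying Part (a) on the support of a given design gives the following characterization.

**Corollary 2.** *Let $K$ be any Mercer kernel and $\rho_X$ any design on a compact metric space, and let $0<\varepsilon<1$. Then $(E_\infty)$ holds for all designs $\rho'$ with $(1-\varepsilon)\rho_X\le\rho'\le(1+\varepsilon)\rho_X$ if and only if the integral operator has finite rank.*

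### 2.2 Moment Conditions

Let $L$ be the integral operator on $L^2(\mu)$. The operator $G_\lambda=L(L+\lambda I)^{-1}$ maps a regression function to the data-free limit of regularized least squares. If it is stable in $L^p$, there is an exact dichotomy.

**Theorem 3.** *Let $2<p<\infty$ and assume $\sup_{\lambda>0}\|G_\lambda\|_{L^p\to L^p}<\infty$. Consider the condition that, for some constant $C$,*
$$\|f\|_p\le C\|f\|_2\quad\text{for all }\lambda>0\text{ and all } f\in\operatorname{span}\{\phi_n:\lambda\le\lambda_n\le2\lambda\},\tag{1}$$
*where the eigenpairs are those of the design $\mu$. There is a neighborhood $\mathcal U$ of $1$ in $C_+(\mathcal X)$ with the following property. If (1) holds, then $(E_p)$ holds for every $w\in\mathcal U$. If (1) fails, then $(E_p)$ fails for generic $w\in\mathcal U$.*

**Remark 4.** The first case does occur. Take $K(x,y)=\sum_{j\in\mathbb Z}e^{-j^2}\cos j(x-y)$ on the circle, with $\mu$ uniform. Each span in (1) is generated by a bounded number of sines and cosines. The operators $G_\lambda$ are uniformly bounded on $L^p$ by M. Riesz's theorem and summation by parts. So Theorem 1(a) does not extend to finite $p$ for all kernels.

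For Sobolev kernels we need no stability assumption, and we can restrict to smooth densities. By the *Sobolev setting* we mean that $\mathcal X$ is the closure of a bounded Lipschitz domain in $\mathbb R^d$, that $\mu$ has a density bounded above and away from zero, and that $\mathcal H_K=H^s(\mathcal X)$ with equivalent norms for some $s>d/2$. This covers all Matérn kernels. For real $m\ge0$, let $C^m(\mathcal X)$ consist of the restrictions of functions in the Hölder space $C^m(\mathbb R^d)$, with the quotient norm. Let $C^m_+(\mathcal X)$ be its positive cone.

**Theorem 5.** *In the Sobolev setting, let $m\ge0$, $2<p\le\infty$, and let $\omega_n>0$ tend to zero. For generic $w\in C^m_+(\mathcal X)$, every eigenbasis satisfies*
$$\limsup_{n\to\infty}\frac{\|\phi_n\|_p}{\omega_n\,n^{\frac12-\frac1p-\frac m{2d}}}=\infty .$$

**Corollary 6.** *In the Sobolev setting, $(E_p)$ fails for generic $w\in C_+^m(\mathcal X)$ whenever $m<d(1-2/p)$. In particular, a generic continuous density violates $(E_p)$ for all $p>2$, and a generic $C^{d-1}$ density violates $(E_\infty)$.*

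For $m=0$, Theorem 5 is best possible. Indeed, $\lambda_n(w)\asymp n^{-2s/d}$ for every weight (Edmunds and Triebel, 1996). Hence the inequality $\|f\|_\infty\le C\|f\|_2^{1-d/(2s)}\|f\|_{H^s}^{d/(2s)}$ always gives $\|\phi_n\|_p=O(n^{1/2-1/p})$. This also shows that Theorem 1(b) is sharp.

### 2.3 The Gaussian Kernel

Our last result concerns specific designs. It is proved in Section 7.

**Theorem 7.** *Let $K(x,y)=\exp(-\beta|x-y|^2)$ on $\mathbb R^d$, with $\beta>0$.*

(a) *Suppose that $\rho_X$ has a bounded Lebesgue density that is positive almost everywhere on a convex set $\Omega$ and vanishes outside $\Omega$. Then $(E_4)$ fails. If $\Omega$ is unbounded, then $(E_p)$ fails for every $p>2$.*

(b) *For the uniform distribution on $[-1,1]^d$, $(E_p)$ holds if and only if $p<4$.*

(c) *For the arcsine distribution $\prod_{i=1}^d\pi^{-1}(1-x_i^2)^{-1/2}dx_i$ on $[-1,1]^d$, $(E_\infty)$ holds.*

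## 3. Comparisons and Discussion

The earlier negative results known to us concern particular pairs of a kernel and a design. Zhou (2002) presented a $C^\infty$ kernel with unbounded eigenfunctions, and Minh et al. (2006) gave examples on spheres. For the Gaussian kernel on a cube, Dommel and Pichler (2025) proved $\|\phi_n\|_\infty=O(n^2)$. Janz et al. (2026) point out that $(E_\infty)$ has been used for the Matérn and Gaussian kernels without being established. Theorem 1 shows that every kernel of infinite rank is a counterexample, for designs arbitrarily close to any given one.

For distributed learning, Theorem 7 shows that even the weakest hypothesis of Zhang et al. (2015) is false for the Gaussian kernel with uniform designs on convex bodies, with log-concave densities, and with finite Gaussian mixtures. Part (c) supplies a design for which their strongest hypothesis holds. By Corollary 6, their hypothesis cannot hold throughout any open class of continuous densities for any Sobolev kernel.

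These results do not say that conclusions derived from $(E_p)$ are false. They say that, for such kernels and classes of designs, the conclusions need other proofs, such as those of Lin et al. (2017) and Lin and Cevher (2020). The embedding conditions of Steinwart et al. (2009) and Fischer and Steinwart (2020), unlike $(E_p)$, are invariant under a change of weight.

The closest mathematical predecessor of Theorem 1 is Steklov's conjecture that orthonormal polynomials for a positive weight are bounded. It was disproved by Rakhmanov (1979). Ambroladze (1991) treated continuous weights, and Aptekarev et al. (2016) found the sharp growth. Those proofs use the algebraic structure of polynomials. Ours applies to every linearly independent sequence of continuous functions (Remark 13).

Several ideas below have precedents.

- Solving an eigenvalue equation for its coefficient goes back to von Neumann and Wigner (1929). The problem of passing from approximate to exact eigenfunctions is discussed by Arnold (1972) and Colin de Verdière (2009).
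- Concentrated solutions for differential operators with specially constructed rough coefficients appear in Castro and Zuazua (2002) and Koch et al. (2007).
- The Neumann series argument in Theorem 3 parallels perturbation arguments for orthogonal polynomials; see Alexis et al. (2022).
- The counting over scales in Section 6 is in the spirit of Olevskii's (1975) lower bounds for Lebesgue functions. It is combined with a density increment of the kind used in additive combinatorics.
- The exponent four is classical for orthogonal polynomials on an interval (Máté et al., 1986).

Genericity here is in the sense of Baire category. We do not decide $(E_\infty)$ for a Matérn kernel with the exactly uniform design on a cube of dimension $d\ge2$, nor for generic $C^m$ densities with $m\ge d$.

## 4. Collapsing a Spectral Window to One Eigenfunction

Write $\langle f,g\rangle_w=\int fgw\,d\mu$, with norm $\|\cdot\|_w$. Define $L_w$ on $\mathcal H_K$ by $\langle L_wf,g\rangle_K=\langle f,g\rangle_w$. This operator is compact, positive and injective. For any eigenbasis, $\{\sqrt{\lambda_j}\phi_j\}$ is an orthonormal basis of $\mathcal H_K$. By the min-max principle, $aw\le w'\le bw$ implies $a\lambda_j(w)\le\lambda_j(w')\le b\lambda_j(w)$.

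For a bounded linear functional $\Lambda$ on $\mathcal H_K$ and $t>0$, expansion in an eigenbasis gives
$$\sum_j\frac{\Lambda(\phi_j)^2}{1+t/\lambda_j}=\sup_{f\neq0}\frac{\Lambda(f)^2}{\|f\|_w^2+t\|f\|_K^2}=\sup_f\big\{2\Lambda(f)-\|f\|_w^2-t\|f\|_K^2\big\}.\tag{2}$$

For a positive sequence $b=(b_n)$, let $F(p,b)$ be the set of weights that have an eigenbasis with $\|\phi_n\|_p\le b_n$ for all $n$. The following lemma is proved in the Appendix.

**Lemma 8.** *Let $2<p\le\infty$.*

(a) *If $w_i\in F(p,b)$ converge in $L^1(\mu)$ to a weight $w$, then $w\in F(p,b)$.*

(b) *Suppose that, for each $h$ in a dense subset of $C(\mathcal X)$, we have $w+th\in F(p,b)$ for all small $t>0$. Then every normalized eigenfunction $\phi$ of $L_w$ with eigenvalue $\lambda$ satisfies $\|\phi\|_p\le\max\{b_n:\lambda_n(w)=\lambda\}$.*

**Reduction to a ball.** Each genericity statement above asserts that a union $\bigcup_{A\in\mathbb N}F(p,Ab)$ is meagre. Its members are closed by Lemma 8(a). So if the statement fails, one of them contains a ball about some $w_0$. Replace $\mu$ by the normalization of $w_0\mu$, which changes only constants. We may then assume that $F(p,Ab)$ contains an open ball about $w=1$. Lemma 8(b) applies at every point of this ball.

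Now fix $\lambda>0$ and a functional $\Lambda$ such that
$$\Lambda(f)^2\le B\big(\|f\|_2^2+\lambda\|f\|_K^2\big),\qquad f\in\mathcal H_K.\tag{3}$$
The *window* of center $t$ and radius $\eta$ is $[te^{-\eta},te^{\eta}]$. Its *mass* is
$$V(w,t,\eta)=\sum_{j:\,|\log(\lambda_j(w)/t)|\le\eta}\Lambda(\phi_j)^2 ,$$
which does not depend on the choice of eigenbasis. The next lemma halves the radius while keeping almost all the mass.

**Lemma 9.** *Let $2/3\le w\le3/2$, $\lambda/2\le t\le2\lambda$, $0<\delta\le1/4$ and $0<\eta\le\delta^4$. Suppose that $V=V(w,t,\eta)>0$ and $D:=\eta\sqrt{B/V}\le1$. Then there are $h\in C(\mathcal X)$ with $\|h\|_\infty\le\eta\delta^{-3}$, and $t'$ with $|\log(t'/t)|\le D+\eta$, such that*
$$V\big(w(1+h),t',\eta/2\big)^{1/2}\ge(1-C\delta)V^{1/2},$$
*where $C$ is an absolute constant.*

*In the Sobolev setting with $\lambda\le1$, one can also require $\|h\|_{C^m}\le C\eta\,\delta^{-3-16m}\lambda^{-m/(2s)}$. The constants then depend on $K,\mu,\mathcal X$ and $m$.*

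**Proof.** Let $E$ be the span of the eigenfunctions of $L_w$ in the window. Define $R$ on $E$ by $R\phi_j=(t/\lambda_j-1)\phi_j$. Then $\|Ru\|_w\le2\eta\|u\|_w$ and
$$t\langle u,v\rangle_K=\langle u+Ru,v\rangle_w,\qquad u\in E,\ v\in\mathcal H_K.\tag{4}$$
Put $f=V^{-1/2}\sum\Lambda(\phi_j)\phi_j$, where the sum runs over the window, and put $r=Rf$. Then $\|f\|_w=1$ and $\Lambda(f)=\sqrt V$.

By (4), the choice $h=r/f$ would make $f$ an exact eigenfunction. This quotient is large near the zeros of $f$, so we first move the zeros.

Take $\sigma$ uniformly distributed on $[-\delta/\eta,\delta/\eta]$, and let
$$Z=\{y:\ |f(y)+\sigma r(y)|<\delta^3|r(y)|/\eta\}.$$
Each $y$ belongs to $Z$ with probability at most $\delta^2$. So we can fix $\sigma$ with $\|r1_Z\|_w\le\delta\|r\|_w\le2\delta\eta$. Let $u=f+\sigma r\in E$. Since $\|u-f\|_w\le2\delta$ and $\Lambda$ has norm $\sqrt V$ on $E$,
$$\|u\|_w\le1+2\delta,\qquad\Lambda(u)\ge(1-2\delta)\sqrt V.$$

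Set $h_0=r/u$ outside $Z\cup\{r=0\}$, and $h_0=0$ on this set. Then $|h_0|\le\eta\delta^{-3}\le\delta$ and $h_0u-r=-r1_Z$. Approximating $h_0$ in $L^2$ by a continuous $h$ with the same bound, we get
$$\|hu-r\|_w\le C\delta\eta.\tag{5}$$
Also $\|Ru-r\|_w=|\sigma|\|Rr\|_w\le4\delta\eta$. Thus $e=hu-Ru$ satisfies $\|e\|_w\le C\delta\eta$.

Let $w'=w(1+h)\ge1/2$, with eigenpairs $(\lambda_j',\phi_j')$, and let $c_j=\langle u,\phi_j'\rangle_{w'}$. Taking $v=\phi_j'$ in (4) gives $(1-t/\lambda'_j)c_j=\langle e,\phi_j'\rangle_w$. By Bessel's inequality,
$$\sum_j(1-t/\lambda_j')^2c_j^2\le C\delta^2\eta^2,\qquad\sum_jc_j^2\le1+C\delta.\tag{6}$$

Let $V'$ be the largest of the masses $V(w',te^{i\eta},\eta/2)$ over integers $i$ with $|i|\eta\le D+\eta$. Put $a_j=|\log(\lambda_j'/t)|$. For $a_j\le1$ we have $|1-t/\lambda_j'|\ge a_j/2$, so
$$\sum_{\eta/2<a_j\le D}\frac{\Lambda(\phi_j')^2}{(1-t/\lambda_j')^2}\le CV'\sum_{i\ge1}\frac1{(i\eta)^2}\le\frac{CV'}{\eta^2}.$$
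For $a_j>D$ we have $|1-t/\lambda_j'|=(1+t/\lambda_j')\tanh(a_j/2)\ge(1+t/\lambda'_j)D/3$. By (2) and (3),
$$\sum_{a_j>D}\frac{\Lambda(\phi_j')^2}{(1-t/\lambda_j')^2}\le\frac{18B}{D^2}=\frac{18V}{\eta^2}.$$
Split $\Lambda(u)=\sum_jc_j\Lambda(\phi_j')$ into the terms with $a_j\le\eta/2$ and the rest. The Schwarz inequality and (6) give
$$(1-2\delta)\sqrt V\le(1+C\delta)\sqrt{V'}+C\delta\big(\sqrt{V'}+\sqrt V\big).$$
This proves the first assertion.

In the Sobolev setting put $k=\lambda^{-1/(2s)}$, and extend all functions by zero to $\mathbb R^d$. For $v\in E$, interpolation between $L^2$ and $H^s$ gives $\|v\|_{H^{1/4}(\mathcal X)}\le Ck^{1/4}\|v\|_2$. On a Lipschitz domain, extension by zero is bounded on $H^{1/4}$ (Grisvard, 1985, Section 1.4). Hence
$$\|v(\cdot-z)-v\|_{L^2(\mathbb R^d)}\le C(k|z|)^{1/4}\|v\|_2,\qquad v\in E .\tag{7}$$
Take $h=h_0*\psi$, where $\psi\ge0$ is a standard mollifier of radius $\delta^{16}/k$. Then $h$ satisfies both required norm bounds, and
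$$hu-r=\big[(h_0*\psi)u-(h_0u)*\psi\big]-(r1_Z)*\psi+\big[r*\psi-r\big].$$
Apply (7) to $u$ and $r$. The three terms have $L^2$ norms at most $C\eta\delta^{-3}\delta^4$, $C\delta\eta$ and $C\delta^4\eta$. So (5) holds, and the rest of the proof is unchanged. ∎

**Proposition 10.** *For $0<\theta\le1/2$ there are $c_\theta,C_\theta>0$ with the following property. Assume (3), $V=V(1,\lambda,\eta)>0$, $0<\eta\le c_\theta$ and $\eta^2B\le c_\theta V$. Then there are $w\in C_+(\mathcal X)$ and a normalized eigenfunction $\phi$ of $L_w$, with eigenvalue in $[\lambda/2,2\lambda]$, such that*
$$\|w-1\|_\infty\le C_\theta\eta,\qquad\Lambda(\phi)\ge(1-\theta)\sqrt V .$$
*In the Sobolev setting, if $\lambda\le1$ and $\eta\lambda^{-m/(2s)}\le1$, one can also require $\|w-1\|_{C^m}\le C_\theta\eta\lambda^{-m/(2s)}$. The constants then depend also on $K,\mu,\mathcal X$ and $m$.*

**Proof.** Start from $w_0=1$ and $t_0=\lambda$. Apply Lemma 9 repeatedly, with $\eta_i=2^{-i}\eta$ and $\delta_i=\delta/(i+1)^2$. Here $\delta$ is so small that $\sum_iC\delta_i\le\theta$.

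The successive masses then satisfy $\sqrt{V_i}\ge(1-\theta)\sqrt V$. Hence $D_i\le2^{1-i}\sqrt{c_\theta}$, and $\sum_i\|h_i\|_\infty\le C_\theta\eta$. If $c_\theta$ is small, induction shows that the hypotheses of Lemma 9 hold at every step. So $w_i\to w=\prod_i(1+h_i)$ uniformly, and $t_i\to t\in[\lambda/2,2\lambda]$. In the Sobolev setting, $\sum_i\|h_i\|_{C^m}\le C_\theta\eta\lambda^{-m/(2s)}$, and the bound on $w$ follows because $C^m$ is a Banach algebra.

Let $f_i$ be the function $f$ in the proof of Lemma 9 at step $i$. The sequence $(f_i)$ is bounded in $\mathcal H_K$, and
$$\|f_i\|_{w_i}=1,\qquad\Lambda(f_i)\ge(1-\theta)\sqrt V,\qquad\|L_{w_i}f_i-t_if_i\|_K\to0.$$
Since $L_{w_i}\to L_w$ in norm and $L_w$ is compact, a subsequence converges in $\mathcal H_K$. Its limit is the required $\phi$. ∎

## 5. Deriving the Growth Bounds and the Moment Dichotomy

We use Proposition 10 with $\theta=1/2$.

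**Proof of Theorem 1(b).** Let $b_n=\omega_n\sqrt n$, and suppose that $F(\infty,Ab)$ contains a ball about $1$. Fix a small $\eta$.

The ratio $\lambda_n/\lambda_{2n}$ is bounded. So some window of radius $\eta$ and center $\lambda\asymp n^{-2\alpha}$ contains $\ell\ge c\eta n$ eigenvalues. For $x\in\mathcal X$, let $V_x$ be the mass of this window for the functional $\Lambda(f)=f(x)$. By (2), condition (3) holds with $B_x=\sum_j\phi_j(x)^2/(1+\lambda/\lambda_j)$.

We have $\int V_x\,d\mu=\ell$. The effective dimension $\mathcal N(\lambda)=\int B_x\,d\mu$ is at most $Cn$. Hence some $x$ satisfies
$$V_x\ge\frac\ell2\Big(1+\frac{B_x}{\mathcal N(\lambda)}\Big).$$
At this point $V_x\ge c\eta n$ and $\eta^2B_x\le C\eta V_x$.

If $\eta$ is small enough, independently of $n$, Proposition 10 gives a weight in the ball and an eigenfunction with $\phi(x)\ge c\sqrt{\eta n}$. Every index belonging to its eigenvalue is of order $n$. So Lemma 8(b) gives $\phi(x)=o(\sqrt n)$, a contradiction. ∎

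**Proof of Theorem 5.** Put $\gamma=\frac12-\frac1p-\frac m{2d}$ and $b_n=\omega_nn^\gamma$. Suppose that $F(p,Ab)$ contains a $C^m$ ball about $1$.

Choose an interior point $x_0$, a nonzero $\chi\in C_c^\infty(\mathbb R^d)$ and an integer $M\ge s$. For large $k$, the function $g(x)=k^{d/2}(\Delta^M\chi)(k(x-x_0))$ is supported in $\mathcal X$. With $p'$ the conjugate exponent, it satisfies
$$\|g\|_2\asymp1,\qquad\|g\|_{H^{\pm s}(\mathbb R^d)}\le Ck^{\pm s},\qquad\|g\|_{p'}\le Ck^{d/p-d/2}.$$
Let $\Lambda(f)=\int fg\,dx$ and $g_j=\int g\phi_j\,d\mu$. Then (3) holds with $B\le C$, and
$$\sum_j\big(g_j^2+\Lambda(\phi_j)^2\big)\le C,\qquad\sum_j\frac{g_j^2}{\lambda_j}\le Ck^{2s},\qquad\sum_j\lambda_j\Lambda(\phi_j)^2\le Ck^{-2s}.$$

Consider the sum $\sum_jg_j\Lambda(\phi_j)=\Lambda(g)\ge c$. By these bounds, the terms with $\lambda_jk^{2s}\notin[a,1/a]$ contribute at most $C\sqrt a$. Fix $a$ small. Then the sum of $\Lambda(\phi_j)^2$ over the remaining terms is bounded below. So for each $\eta\le1$, some window of radius $\eta$ and center $\lambda\asymp k^{-2s}$ has mass $V\ge c\eta$.

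Take $\eta=c_1k^{-m}$, with $c_1$ small and independent of $k$. Proposition 10 gives a weight in the ball and an eigenfunction with $\Lambda(\phi)\ge ck^{-m/2}$. By Hölder's inequality, $\|\phi\|_p\ge ck^{d\gamma}$. Every index belonging to its eigenvalue is of order $k^d$. So Lemma 8(b) gives $\|\phi\|_p=o(k^{d\gamma})$, a contradiction. ∎

Corollary 6 follows by taking $\omega_n=n^{-\gamma}$. For the statement about all $p>2$, intersect the generic sets over rational $p$.

**Proof of Theorem 3.** For a weight $w$, let $G_{\lambda,w}=(Lw+\lambda)^{-1}Lw$, where $w$ acts by multiplication. Put $\Psi_{\lambda,w}=4(I-G_{\lambda,w})G_{\lambda,w}$.

The operator $\Psi_{\lambda,w}$ multiplies an eigenfunction with eigenvalue $t$ by $4\lambda t/(\lambda+t)^2$. This factor equals $1$ at $t=\lambda$, is at least $8/9$ on $[\lambda/2,2\lambda]$, and is at most $4\min(t/\lambda,\lambda/t)$. Summing over dyadic bands, we see that (1) for the design $w\mu$ is equivalent to
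$$\sup_{\lambda>0}\|\Psi_{\lambda,w}\|_{L^2\to L^p}<\infty.\tag{8}$$
Clearly (1) implies $(E_p)$.

Let $M\ge1$ bound the norms $\|G_\lambda\|_{L^p\to L^p}$, and let $\mathcal U=\{1+h:\|h\|_\infty<1/(2M)\}$. For $w=1+h\in\mathcal U$, the identity $Lw+\lambda=(L+\lambda)(I+G_\lambda h)$ yields
$$G_{\lambda,w}=G_\lambda(I+hG_\lambda)^{-1}w,\qquad\Psi_{\lambda,w}=(I+G_\lambda h)^{-1}\Psi_{\lambda,1}(I+hG_\lambda)^{-1}w .$$
The operators $I+G_\lambda h$ and $I+hG_\lambda$ and their inverses have norm at most $2$ on $L^2$ and on $L^p$. Hence (8) holds either for all $w\in\mathcal U$ or for none, and $G_{\lambda,w}$ is uniformly bounded on $L^p$. This proves the first assertion.

For the second assertion, it suffices to derive (1) at the center of any ball in $\mathcal U\cap F(p,A)$. After changing $\mu$ we may take this center to be $1$. The operators $\Psi_{\lambda,1}$ are uniformly bounded on $L^p$, and by symmetry on $L^{p'}$.

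Let $P_j$ be the spectral projection of $L$ for $(2^{-j-1},2^{-j}]$, and put
$$m_j=\|P_j\|_{L^2\to L^p}=\|P_j\|_{L^{p'}\to L^2}\le C2^{j/2}.$$
We must show that $m_j$ is bounded. Given $J$ with $m_J>0$, choose $j$ maximizing $m_j2^{-3|j-J|/4}$. Then $m_J\le m_j$, and $m_i\le2^{3|i-j|/4}m_j$ for all $i$. Hence $\Psi=\Psi_{2^{-j},1}$ satisfies $\|\Psi\|_{L^{p'}\to L^2}\le Cm_j$.

Choose $g\in L^2$ with $\|g\|_{p'}=1$ and $\|P_jg\|_2\ge m_j/2$. Let $\Lambda(f)=\int f\,\Psi g\,d\mu$. Then (3) holds with $B\le Cm_j^2$, and some window of radius $\eta$ has mass at least $c\eta m_j^2$. For a small fixed $\eta$, Proposition 10 and Lemma 8(b) give
$$c\sqrt\eta\,m_j\le\Lambda(\phi)\le\|\phi\|_p\|\Psi g\|_{p'}\le CA .$$
So $m_J$ is bounded independently of $J$. ∎

## 6. Proof of Generic Unboundedness for General Kernels

Suppose that Theorem 1(a) is false. By the reduction to a ball and Lemma 8(a), there are $A\ge1$ and $0<\varepsilon\le1/10$ such that every weight in
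$$\mathcal W=\{w\text{ measurable}:\ |w-1|\le3\varepsilon\}$$
has an eigenbasis bounded by $A$. Fix one such eigenbasis for each $w\in\mathcal W$, and put $t_n=\lambda_n(1)$.

We first show that $t_n$ decays geometrically. We then show that geometric decay also leads to a contradiction.

**Lemma 11.** *There is an $M$ such that each interval $[t,2t]$ contains at most $M$ of the $t_n$.*

**Proof.** Fix an integer $\ell\ge8(A+1)^2$. If the lemma fails, there are windows of arbitrarily small radius $\eta$ that contain $\ell$ eigenvalues. Let $\Phi:\mathcal X\to\mathbb R^\ell$ be the vector of the corresponding eigenfunctions.

Since $\int|\Phi|^2d\mu=\ell$ and $|\Phi|^2\le A^2\ell$, we have $\mu(|\Phi|^2\ge\ell/2)\ge1/(2A^2)$. The unit sphere of $\mathbb R^\ell$ has a $1/2$-net with at most $5^\ell$ points. So for some unit vector $a$, the function $f=a\cdot\Phi$ is at least $\sqrt{\ell/8}\ge A+1$ on a set of measure at least $c_0=5^{-\ell}/(2A^2)$.

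Apply Proposition 10 with $\Lambda(v)=\int fv\,d\mu$, $B=V=1$ and $\theta=c_0/4$. For small $\eta$ it gives an eigenfunction $\phi$ with
$$\|\phi-f\|_2^2\le2\theta+2C_\theta\eta<c_0 .$$
But $|\phi|\le A$ by Lemma 8(b), so $\|\phi-f\|_2^2\ge c_0$. This is a contradiction. ∎

In the rest of this section, $C$ depends only on $A$ and $M$. By Lemma 11 and the min-max principle, every $w\in\mathcal W$ satisfies
$$\sum_{j\le n}\frac{t_n}{\lambda_j(w)}+\sum_{j>n}\frac{\lambda_j(w)}{t_n}\le C.\tag{9}$$
For $w\in\mathcal W$, $x\in\mathcal X$ and $n,\ell\ge1$, define
$$k_n=\sum_{j\le n}\phi_j(x)\phi_j,\qquad Q(w,x,n,\ell)=\sum_{j=n+1}^{n+\ell}\phi_j(x)^2,$$
and the Christoffel function
$$B_n(w,x)=\sup_f\big\{2f(x)-\|f\|_w^2-t_n\|f\|_K^2\big\}.$$
By (2) and (9),
$$|B_n(w,x)-k_n(x)|\le C.\tag{10}$$

The next lemma increases $Q$ by a fixed factor. The perturbation is small wherever $k_n$ dominates its increment.

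**Lemma 12.** *Let $\tau=\varepsilon/9$. Given $w\in\mathcal W$, $x$, $n$ and $\ell$, put $k=k_n$, $q=k_{n+\ell}-k_n$ and $Q=Q(w,x,n,\ell)$. Let $Z\subset\{|w-1|\le\varepsilon\}$ satisfy $\int_Zq^2w\,d\mu\ge3Q/4$. Then there is a measurable $h$, vanishing outside $Z$, with $|h|\le\varepsilon$, such that $w'=w(1+h)\in\mathcal W$ and*
$$Q(w',x,n,\ell)\ge(1+\tau^2)Q-C.$$
*Moreover, for every $T\ge4$, we have $|h|\le2/T$ wherever $|k|\ge T|q|$.*

**Proof.** Any $h$ supported in $Z$ with $|h|\le\varepsilon$ gives $w'\in\mathcal W$. Let $\sigma\in\{\tau,-\tau\}$, $u=k+\sigma q$ and $g=u+q$. Write $S=k(x)=\|k\|_w^2$, and note that $q(x)=\|q\|_w^2=Q$ and $\langle k,q\rangle_w=0$.

By (9), $t_{n+\ell}\|g\|_K^2\le C$. Taking $g$ as a test function gives
$$B_{n+\ell}(w',x)\ge S+(1-\tau^2)Q-\int hg^2w\,d\mu-C.$$

For any $f\in\mathcal H_K$, the Schwarz inequality and (9) give
$$|f(x)-\langle f,u\rangle_w|\le2A\sum_{j>n}|\langle f,\phi_j\rangle_w|\le C\sqrt{t_n}\,\|f\|_K .$$
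Hence $2f(x)-t_n\|f\|_K^2\le2\langle f,u\rangle_w+C$. Since $2fu-(1+h)f^2\le u^2/(1+h)$ pointwise, we obtain
$$B_n(w',x)\le S+\tau^2Q-\int\frac{h}{1+h}u^2w\,d\mu+C.$$
Subtracting the two bounds and using (10),
$$Q(w',x,n,\ell)\ge(1-2\tau^2)Q+\int_Z\Gamma_\sigma w\,d\mu-C,\qquad\Gamma_\sigma=\frac{h}{1+h}u^2-hg^2.\tag{11}$$

On $Z$, let $h$ be the point of $[-\varepsilon,\varepsilon]$ nearest to $|u|/|g|-1$. We take $h=0$ if $u=g=0$, and $h=\varepsilon$ if $g=0\ne u$. There are three cases.

- If no truncation occurs, then $\Gamma_\sigma=(|u|-|g|)^2=\min\{q^2,(u+g)^2\}$.
- If $|u|>(1+\varepsilon)|g|$, then $|u|\ge|q|/2$, and $\Gamma_\sigma\ge\varepsilon^2u^2/(1+\varepsilon)^2\ge\varepsilon^2q^2/9$.
- If $|u|<(1-\varepsilon)|g|$, then $|g|\ge|q|/2$, and $\Gamma_\sigma\ge\varepsilon^2g^2\ge\varepsilon^2q^2/4$.

In all cases,
$$\Gamma_\sigma\ge\min\big\{(2k+q+2\sigma q)^2,\ \varepsilon^2q^2/9\big\}.$$
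The two squares $(2k+q\pm2\tau q)^2$ add up to at least $8\tau^2q^2$, and $\varepsilon^2/9\ge8\tau^2$. So $\Gamma_\tau+\Gamma_{-\tau}\ge8\tau^2q^2$ on $Z$. For one of the two signs, the integral in (11) is therefore at least $4\tau^2\cdot3Q/4=3\tau^2Q$. This proves the main inequality.

Finally, suppose $|k|\ge T|q|$. If $q=0$, then $h=0$. Otherwise $|h|\le|q|/|g|\le1/(T-2)\le2/T$. ∎

**Proof of Theorem 1(a).** Define
$$a(\ell,\delta)=\sup\big\{Q(w,x,n,\ell)/\ell:\ w\in\mathcal W,\ \|w-1\|_1\le\delta,\ x\in\mathcal X,\ n\ge1\big\},$$
and let $a^*$ be the infimum of $a(\ell,\delta)$ over $\ell\ge1$ and $\delta>0$. Clearly $a^*\le A^2$. Taking $w=1$ and averaging over $x$ shows that $a^*\ge1$.

*Choice of parameters.* Fix $0<\theta\le1/10$, and choose $\ell_0,\delta_0$ with $a(\ell_0,\delta_0)\le a^*+\theta$. Splitting a block of indices into blocks of length $\ell_0$ shows that
$$a(\ell,\delta_0)\le a^*+\theta\quad\text{for every multiple }\ell\text{ of }\ell_0.\tag{12}$$
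Now choose, in this order:

1. $T\ge4$ with $2/T+2A^2/T^2\le\delta_0/4$, and an integer $J>512T^2$;
2. multiples $\ell_1<\dots<\ell_J$ of $\ell_0$, with $\ell_1\ge1/\theta$, such that the intervals $I_i=[\sqrt{\ell_i}/16,\,2T^2\sqrt{\ell_i}]$ are disjoint;
3. $0<\delta\le\delta_0/2$ with $2A^4\ell_J^2\delta/\varepsilon\le1/16$, and an integer $N\ge A^2\ell_J/\theta$.

Since $a(N,\delta)\ge a^*$, there are $w\in\mathcal W$, $x$ and $n_0$ with
$$\|w-1\|_1\le\delta,\qquad Q(w,x,n_0,N)\ge(a^*-\theta)N.$$

*Many blocks are nearly extremal.* For each $i$, the average of $Q(w,x,n,\ell_i)/\ell_i$ over $n_0\le n<n_0+N$ is at least $a^*-\theta-A^2\ell_i/N\ge a^*-2\theta$. By (12), every term is at most $a^*+\theta$. By Markov's inequality, at least $N/2$ of these $n$ satisfy
$$Q(w,x,n,\ell_i)\ge(a^*-5\theta)\ell_i\ge\ell_i/2.\tag{13}$$

*Selection of a scale.* For a pair $(n,i)$ satisfying (13), use the notation $k,q,Q$ of Lemma 12 with $\ell=\ell_i$, and put
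$$Y=\big\{|q|<T\sqrt{\ell_i},\ \ |k|<T|q|\big\}.$$
We claim that $\int_Yq^2w\,d\mu\le Q/8$ for at least one such pair.

Suppose not. Since $w\le2$, every such pair has $\int_Yq^2d\mu\ge\ell_i/32$. The part of $Y$ where $|q|\le\sqrt{\ell_i}/8$ contributes at most $\ell_i/64$. So the rest of $Y$ has measure at least $1/(64T^2)$. On it, the larger of $|k_n|$ and $|k_{n+\ell_i}|$ belongs to $I_i$. Therefore
$$\mu(|k_n|\in I_i)+\mu(|k_{n+\ell_i}|\in I_i)\ge\frac1{64T^2}.$$
Sum this over all pairs satisfying (13). The indices $n$ and $n+\ell_i$ lie in $[n_0,n_0+2N)$ and the $I_i$ are disjoint, so the left sides add up to at most $4N$. The right sides add up to at least $JN/(128T^2)>4N$. This contradiction proves the claim.

*The increment.* Fix a pair as in the claim. The set $U=\{|w-1|>\varepsilon\}$ has measure at most $\delta/\varepsilon$, and $|q|\le A^2\ell_i$. So $\int_Uq^2w\,d\mu\le1/16\le Q/8$. Hence Lemma 12 applies with $Z=\mathcal X\setminus(Y\cup U)$.

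At each point of $Z$, either $|h|\le2/T$ or $|q|\ge T\sqrt{\ell_i}$. By Chebyshev's inequality, the second alternative holds on a set of measure at most $2A^2/T^2$. Thus
$$\|w'-1\|_1\le\delta+2\|h\|_1\le\delta_0 .$$
So (12) applies to $w'$. Together with (13) and Lemma 12 it gives
$$a^*+\theta\ge(1+\tau^2)(a^*-5\theta)-C\theta .$$
The numbers $a^*$, $\tau$ and $C$ do not depend on $\theta$. Letting $\theta\to0$ contradicts $a^*\ge1$. ∎

**Remark 13.** Let $v_1,v_2,\dots$ be linearly independent continuous functions, and let $\{\phi_n\}$ be their Gram–Schmidt orthonormalization in $L^2(w\mu)$. Each $\phi_n$ depends continuously on $w\in L^1$. Define $B_n(w,x)$ as the supremum of $2f(x)-\|f\|_w^2$ over $\operatorname{span}\{v_1,\dots,v_n\}$. Then (10) and Lemma 12 hold with $C=0$, and the proof above applies unchanged. So $\sup_n\|\phi_n\|_\infty=\infty$ for generic $w\in C_+(\mathcal X)$.

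## 7. Proofs for the Gaussian Kernel

Put $v(x)=e^{-\beta|x|^2}$. The space $\mathcal H_K$ is invariant under rigid motions. It consists of the functions (Steinwart and Christmann, 2008, Section 4.4)
$$f=v\sum_{\nu\in\mathbb N_0^d} a_\nu x^\nu\quad\text{with}\quad\|f\|_K^2=\sum_\nu\frac{\nu!\,a_\nu^2}{(2\beta)^{|\nu|}}<\infty.\tag{14}$$
We write $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$. We shall use the fact that a polynomial of degree $N\ge1$ that is bounded by $1$ on a fixed box has coefficients bounded by $C^N$.

**Proof of Theorem 7(a).** Let $w$ be the density. For large $n$ put $\lambda=n^{-2dn}$, and let $\mathcal B$ be the unit ball of the Hilbert norm $(\|f\|_\rho^2+\lambda\|f\|_K^2)^{1/2}$. As in (2), define
$$B_n(x)=\sup_{f\in\mathcal B}f(x)^2=\sum_j\frac{\lambda_j}{\lambda_j+\lambda}\phi_j(x)^2,\qquad\mathcal N_n=\int B_n\,d\rho_X .$$

Suppose that a linear map $\Pi$ of rank at most $r$ satisfies $|f-\Pi f|\le1$ on a set $S$ for all $f\in\mathcal B$. Then
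$$\int_SB_n\,d\rho_X\le(1+2\sqrt r)^2.\tag{15}$$
Indeed, the left side is the squared Hilbert–Schmidt norm of the restriction map into $L^2(S,\rho_X)$. This map differs from $\Pi$ by a map of Hilbert–Schmidt norm at most $1$, and $\Pi$ has operator norm at most $2$.

Let $\Pi_n$ keep the terms with $|\nu|\le3dn$ in (14). For $f\in\mathcal B$ and $|x|\le R$, the Schwarz inequality gives
$$|f-\Pi_nf|^2(x)\le\lambda^{-1}\sum_{j>3dn}\frac{(2\beta R^2)^j}{j!}\le C_R^{\,n}\,n^{-dn}\to0.\tag{16}$$

*Bounded $\Omega$.* By (15) and (16), $\mathcal N_n\le Cn^d$. If $(E_4)$ holds, Minkowski's inequality gives
$$\|B_n\|_\rho\le Cn^d.\tag{17}$$

Let $x$ be an interior point of $\Omega$ that is a Lebesgue point of $w$, with $w(x)>0$. Put $\delta(x)=\operatorname{dist}(x,\partial\Omega)$ and $D=\operatorname{diam}\Omega$. Use a supporting hyperplane at a nearest boundary point to choose Cartesian coordinates $z$ in which $\Omega\subset[-D,D]^d$ and $x=(D-\delta(x),0,\dots,0)$.

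Write $z_i=D\cos\theta_i$, and let $\vartheta_i\in(0,\pi/2]$ be the angles of $x$. Define
$$P=\prod_{i=1}^d\big(H_n(\theta_i-\vartheta_i)+H_n(\theta_i+\vartheta_i)\big),\qquad H_n(\theta)=\frac1{2n+1}\sum_{|j|\le n}\cos j\theta .$$
This is a polynomial of degree at most $dn$, bounded by $2^d$ on the cube, and $P(x)\to1$. By (14),
$$\lambda\|vP\|_K^2\le n^{-2dn}C^n(dn)!=o(n^{-d}).$$
We have $|H_n(\theta)|\le C/(1+n|\theta|)$ on $[-\pi,\pi]$, and $\int_{-\pi}^\pi H_n^2=2\pi/(2n+1)$. Hence, on the cube,
$$P(z)^2\le C_x\prod_i(1+n|z_i-x_i|)^{-2},\qquad n^d\int_{[-D,D]^d}P^2dz\to\prod_i\pi D\sin\vartheta_i\le C\sqrt{\delta(x)},$$
where the last constant does not depend on $x$.

The function $v^2w$ is bounded and has $x$ as a Lebesgue point. So these two facts give
$$\limsup_n n^d\|vP\|_\rho^2\le Cv(x)^2w(x)\sqrt{\delta(x)}.$$
Taking $vP$ as a test function, we find
$$\liminf_n\frac{B_n(x)}{n^d}\ge\frac{c}{w(x)\sqrt{\delta(x)}}\quad\text{for almost every }x\in\Omega .$$
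By Fatou's lemma and (17), $\int_\Omega dx/(w(x)\delta(x))<\infty$. This is impossible, because $w$ is bounded and $\int_\Omega dx/\delta(x)=\infty$ for a convex body.

*Unbounded $\Omega$.* After a rigid motion, $\Omega$ contains $[0,\infty)\times[-a,a]^{d-1}$ for some $a>0$. For $b\ge1$ put $S_b=[0,b]\times[-a,a]^{d-1}$.

We use the Remez inequality of Brudnyi and Ganzburg (1973). It states that a polynomial of degree $N$ that is bounded by $1$ on a quarter of the volume of a convex body in $\mathbb R^d$ is bounded by $(16d)^N$ on the whole body.

Now $v^2w$ has a positive lower bound on half of $S_b$. So any polynomial $P=\sum c_\nu x^\nu$ of degree at most $3dn$ satisfies $|P|\le C_b\|vP1_{S_b}\|_\rho$ on a quarter of $S_b$. Applying the Remez inequality and rescaling $x_1$, we get
$$|c_\nu|\le C_b\,C^n\,b^{-\nu_1}\|vP1_{S_b}\|_\rho,\qquad\text{with }C\text{ independent of }b.\tag{18}$$

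With $b=1$, (14) and (18) show that $\lambda\|vP\|_K^2\le\|vP\|^2_\rho$ for all $P$ of degree at most $n$, when $n$ is large. So at least $\binom{n+d}d$ eigenvalues are at least $\lambda$, and $\mathcal N_n\ge cn^d$.

Suppose that $(E_p)$ holds for some $p>2$. By Hölder's inequality there is an $R\ge1$ with $\int_{|x|>R}\phi_j^2\,d\rho_X\le1/2$ for all $j$. Hence
$$\int_{|x|\le R}B_n\,d\rho_X\ge\mathcal N_n/2\ge cn^d/2.\tag{19}$$

Fix $\theta>0$. For $f\in\mathcal B$, delete from $\Pi_nf$ the terms with $\nu_1>\theta n$. By (16) and (18), this changes $\Pi_nf$ on $\{|x|\le R\}$ by at most $C_bC^nR^{3dn}b^{-\theta n}$. If $b$ is fixed large enough, this bound tends to zero. The resulting linear map has rank at most $(\theta n+1)(3dn+1)^{d-1}$. By (15), the left side of (19) is at most $C\theta n^d$ for large $n$, with $C$ depending only on $d$. For small $\theta$ this is a contradiction. ∎

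**Proof of Theorem 7(b) and (c).** The failure for $p\ge4$ in (b) follows from (a). For the positive statements, tensor products reduce us to $d=1$.

Put $\Xi(x)=(1-x^2)^{-1/4}$ for the uniform design and $\Xi=1$ for the arcsine design. Since $(1-x^2)^{-1/4}\in L^p(dx)$ for $p<4$, it suffices to prove $|\phi_n|\le C\Xi$. In this proof indices start at $0$.

Let $p_j$ be the orthonormal polynomials of $v^2\rho_X$. Then $e_j=vp_j$ is an orthonormal basis of $L^2_{\rho_X}$. The orthonormal Legendre or Chebyshev polynomials $\tilde p_j$ of $\rho_X$ are bounded by $C\Xi$ (Szegő, 1975, Theorem 7.3.3). Korous's theorem (Szegő, 1975, Theorem 7.1.3) states that multiplying the weight by a positive Lipschitz function gives $|p_j|\le C(|\tilde p_j|+|\tilde p_{j-1}|)$. So $|p_j|\le C\Xi$.

The function $\Xi$ is integrable for the arcsine measure. Hence the coefficients of the $p_j$ in the Chebyshev polynomials $T_i$ are uniformly bounded.

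Let $s_j^2=(\beta/2)^j/j!$, so that $s_{j+1}/s_j\to0$. We claim that
$$\|e_j\|_K\le C/s_j,\qquad|\langle f,e_j\rangle_\rho|\le Cs_j\|f\|_K\quad\text{for } f\in\mathcal H_K.\tag{20}$$

The coefficient of $x^{j-2i}$ in $T_j$ is at most $\binom{j-i}{i}2^{j-2i}$ in absolute value. By (14) and the inequality $(j-i)!^2\le j!\,(j-2i)!$,
$$\|vT_j\|_K^2\le s_j^{-2}\sum_i\frac{(\beta/2)^{2i}}{i!^2}.$$
Expanding $p_j$ in $T_0,\dots,T_j$ gives the first bound in (20).

The coefficient of $T_j$ in $x^{j+2i}$ is at most $2^{1-j-2i}\binom{j+2i}{i}$. Use the Schwarz inequality, (14) and the inequality $j!\,(j+2i)!\le4^i(j+i)!^2$. They show that the square of the $j$th Chebyshev coefficient of $f/v$ is at most
$$4s_j^2\|f\|_K^2\sum_i\frac{\beta^{2i}}{i!^2}.$$
Since $e_j$ is orthogonal to $vT_i$ for $i<j$, the second bound in (20) follows.

By (20), $\|f\|_K\le C\|f\|_\rho/s_n$ on the span of $e_0,\dots,e_n$. Likewise, $\|f\|_\rho\le Cs_n\|f\|_K$ if $f$ is orthogonal to $e_0,\dots,e_{n-1}$. The min-max principle therefore gives $\lambda_n\asymp s_n^2$.

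Finally, $\|\phi_n\|_K=\lambda_n^{-1/2}$ and $\langle\phi_n,e_j\rangle_\rho=\lambda_n\langle\phi_n,e_j\rangle_K$. So (20) yields
$$|\langle\phi_n,e_j\rangle_\rho|\le C\min\{s_j/s_n,\ s_n/s_j\}.$$
The sum of the right side over $j$ is bounded uniformly in $n$. Expanding $\phi_n$ in the $e_j$ gives $|\phi_n|\le C\Xi$. ∎

## Appendix

**Proof of Lemma 8.** (a) We have $\|L_{w_i}-L_w\|\le\sup_xK(x,x)\,\|w_i-w\|_1\to0$. Hence $\lambda_n(w_i)\to\lambda_n(w)>0$ for each $n$.

Let $\phi_n^i$ be the eigenbases that witness $w_i\in F(p,b)$. For fixed $n$ they are bounded in $\mathcal H_K$ and satisfy $\phi_n^i=L_{w_i}\phi^i_n/\lambda_n(w_i)$. Since $L_w$ is compact, a diagonal subsequence converges for every $n$ in $\mathcal H_K$, and hence uniformly. The limits are orthonormal eigenfunctions for $w$, with eigenvalues $\lambda_n(w)$. So they form an eigenbasis, and they satisfy the same bounds.

(b) Fix $h$ in the dense set. By the proof of (a), along some sequence $t\to0$ the bounded eigenbases $\psi^t_n$ for $w+th$ converge in $\mathcal H_K$ to an eigenbasis $\psi_n$ for $w$ with $\|\psi_n\|_p\le b_n$.

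Let $I=\{n:\lambda_n(w)=\lambda\}$. For $n,l\in I$, the two eigenvalue equations give
$$\int h\psi_n^t\psi_l\,d\mu=\frac{\lambda_n(w+th)-\lambda}{t}\,\langle\psi_n^t,\psi_l\rangle_K .$$
The case $l=n$ shows that the quotient converges. The case $l\neq n$ then shows that $\int h\psi_n\psi_l\,d\mu=0$.

Write $\phi=\sum_{n\in I}c_n\psi_n$, with $\sum c_n^2=1$. Then
$$\int h\phi^2d\mu=\sum_{n\in I}c_n^2\int h\psi_n^2\,d\mu\le\max_{n\in I}b_n^2\ \|h\|_{(p/2)'}.$$
The admissible $h$ are dense in $L^{(p/2)'}(\mu)$, so the assertion follows by duality. ∎

## References

M. Alexis, A. Aptekarev, and S. Denisov. Continuity of weighted operators, Muckenhoupt $A_p$ weights, and Steklov problem for orthogonal polynomials. *International Mathematics Research Notices*, 2022(8):5935–5972, 2022.

M. U. Ambroladze. On the possible rate of growth of polynomials that are orthogonal with a continuous positive weight. *Matematicheskii Sbornik*, 182:332–353, 1991.

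A. Aptekarev, S. Denisov, and D. Tulyakov. On a problem by Steklov. *Journal of the American Mathematical Society*, 29:1117–1165, 2016.

V. I. Arnold. Modes and quasimodes. *Functional Analysis and Its Applications*, 6:94–101, 1972.

Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya*, 7:345–356, 1973.

C. Castro and E. Zuazua. Concentration and lack of observability of waves in highly heterogeneous media. *Archive for Rational Mechanics and Analysis*, 164:39–72, 2002.

Y. Colin de Verdière. Modes and quasi-modes on surfaces: variation on an idea of Andrew Hassell. arXiv:0902.2095, 2009.

P. Dommel and A. Pichler. On the approximation of kernel functions. *Journal of Machine Learning Research*, 26:1–30, 2025.

D. E. Edmunds and H. Triebel. *Function Spaces, Entropy Numbers, Differential Operators*. Cambridge University Press, 1996.

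S. Fischer and I. Steinwart. Sobolev norm learning rates for regularized least-squares algorithms. *Journal of Machine Learning Research*, 21, 2020.

P. Grisvard. *Elliptic Problems in Nonsmooth Domains*. Pitman, 1985.

D. Janz, A. Akhavan, and A. B. Tsybakov. Maximum effective dimension and information gain. arXiv:2608.24450, 2026.

H. Koch, H. F. Smith, and D. Tataru. Sharp $L^q$ bounds on spectral clusters for Hölder metrics. *Mathematical Research Letters*, 14:77–85, 2007.

J. Lin and V. Cevher. Optimal convergence for distributed learning with stochastic gradient methods and spectral algorithms. *Journal of Machine Learning Research*, 21, 2020.

S. B. Lin, X. Guo, and D. X. Zhou. Distributed learning with regularized least squares. *Journal of Machine Learning Research*, 18, 2017. arXiv:1608.03339.

A. Máté, P. Nevai, and V. Totik. Necessary conditions for weighted mean convergence of Fourier series in orthogonal polynomials. *Journal of Approximation Theory*, 46:314–322, 1986.

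S. Mendelson and J. Neeman. Regularization in kernel learning. *The Annals of Statistics*, 38:526–565, 2010.

H. Q. Minh, P. Niyogi, and Y. Yao. Mercer's theorem, feature maps, and smoothing. In *Conference on Learning Theory*, 2006.

J. von Neumann and E. Wigner. Über merkwürdige diskrete Eigenwerte. *Physikalische Zeitschrift*, 30:465–467, 1929.

A. M. Olevskii. *Fourier Series with Respect to General Orthogonal Systems*. Springer, 1975.

E. A. Rakhmanov. On Steklov's conjecture in the theory of orthogonal polynomials. *Matematicheskii Sbornik*, 108:581–608, 1979.

I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, 2008.

I. Steinwart, D. Hush, and C. Scovel. Optimal rates for regularized least squares regression. In *Conference on Learning Theory*, 2009.

G. Szegő. *Orthogonal Polynomials*, fourth edition. American Mathematical Society, 1975.

S. Vakili, K. Khezeli, and V. Picheny. On information gain and regret bounds in Gaussian process bandits. In *Artificial Intelligence and Statistics*, 2021.

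Y. Zhang, J. Duchi, and M. Wainwright. Divide and conquer kernel ridge regression: a distributed algorithm with minimax optimal rates. *Journal of Machine Learning Research*, 16:3299–3340, 2015.

D. X. Zhou. The covering number in learning theory. *Journal of Complexity*, 18:739–767, 2002.
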